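# Bits Through Finite-Buffer Queues with Memoryless Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the timing capacity of a single-server queue without feedback depends on the number $K$ of packets that the queue can hold. For exponential service of rate $\mu$, no finite $K$ attains the infinite-buffer capacity $\mu/e$. The loss lies between $c\mu e^{-2K}$ and $1.25\,\mu\cdot3.55^{-K}$, where $c>0$ is an absolute constant. For the slotted queue with at most one arrival per slot and geometric service with parameter $p$, the bufferless queue ($K=1$) attains the infinite-buffer capacity if and only if $p+p^p\ge1$. If in addition $p\le1/3$, every finite nonzero buffer gives a strictly smaller capacity than no buffer at all.

## I. Introduction

A transmitter can send a message through a queue by choosing when to submit identical packets. The receiver sees the departure times, which are blurred by random service. Anantharam and Verdú [1] showed that an exponential server of rate $\mu$ with an infinite buffer carries $\mu/e\approx0.3679\mu$ nats per unit time. For a slotted server that completes a service with probability $p=1-q$ in each slot, the capacity is $\log(1+pq^{q/p})$ nats per slot [3], [4].

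Tavan, Yates and Bajwa [2] removed the buffer, so that packets arriving during a service are lost. They showed that $\mu/e$ remains an upper bound and that Poisson codebooks achieve $0.3340\mu$. The whole buffer is therefore worth less than 10% of the capacity.

We ask how far this loss can be reduced, by better codes or by a finite buffer. Let $C_K$ be the capacity without feedback when the system holds at most $K$ packets, including the one in service. Our contributions are as follows.

First, we prove a lower bound on the loss that holds for all codes. Together with an analysis of Poisson codebooks, it gives, for exponential service and every $K\ge1$,
$$c\,e^{-2K}\ \le\ \frac1e-\frac{C_K}{\mu}\ \le\ 1.25\cdot3.55^{-K},$$
with an absolute constant $c>0$ (Theorems 3 and 4). A loss of at most $\epsilon\mu$ thus requires $K\ge\frac12\log\frac1\epsilon-O(1)$, and $K=0.79\log\frac1\epsilon+O(1)$ suffices.

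Second, we show that the loss can vanish in the slotted model with geometric service and at most one arrival per slot. There $C_1=C_\infty$ exactly when $p+p^p\ge1$, that is, when $p\ge p^*\approx0.3037$. An explicit renewal input achieves the capacity (Theorem 5).

Finally, we show that capacity is not monotone in the buffer size. In the same slotted model with $p^*\le p\le1/3$,
$$C_K<C_1=C_\infty\qquad\text{for all }2\le K<\infty$$
(Corollary 1).

The converses rest on one observation. An input that can produce a burst of $K+1$ departures will overflow the queue if the first service is slow, and will then produce a burst of exactly $K$. A signed test on $K$-departure patterns shows that the optimal output process has too few such bursts.

We close with related work. A follow-up to [2] treats the slotted bufferless queue, with upper bounds and a capacity result for memoryless arrivals and service [5]. Our arrivals may have arbitrary memory. Lemma 1 is the known likelihood identity for memoryless servers [6]. It is also used in [7], which limits the total number of packets but drops none. Attaining a feedback bound by reproducing its optimal output law is the method of [1] and of Permuter, Asnani and Weissman [8], and Theorem 5 follows it. Gaps between feedback and non-feedback capacity for infinite-buffer queues with bounded service times appear in [9], [10]. The finite-buffer channel of [11] carries information in packet contents, which is a different problem.

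Section II describes the model. Section III gives a general converse, and Section IV applies it to the two servers. Section V proves achievability, and Section VI concludes.

Logarithms are natural, $|B|$ is the volume of a set $B$, and $1^j$ is a string of $j$ ones. We write $N(x)$ for a Poisson variable of mean $x$. Comparison with a geometric series gives
$$\Pr[N(x)\ge n]\le 2e^{-x}x^n/n!\qquad(x\le n/2).\tag{1}$$

## II. System Model

The queue starts empty, and an arrival that finds $K$ packets present is dropped. We consider two servers.

* **Exponential server.** Time is continuous and service times are iid exponential with rate $\mu$. Rescaling time, we take $\mu=1$ in all proofs.
* **Slotted server.** In each slot, at most one packet arrives. Then, if the system is nonempty, one packet departs with probability $p\in(0,1)$, independently of the past. The output is 1 if a packet departs and 0 otherwise. A slot is *idle* if the system is empty after its arrival phase. We put $q=1-p$.

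### A. Encoder

Each of $M$ equiprobable messages is mapped to a sequence of arrival times, with finitely many arrivals in every bounded interval. The encoder has no feedback.

### B. Decoder

The decoder observes the departures up to a stopping time $\tau$ of the departure process and then estimates the message. This covers a fixed deadline, and also stopping at the $n$th departure as in [2].

### C. Capacity

**Definition 1.** A rate $R$ is achievable if there is a sequence of codes with $E[\tau]\to\infty$, average error probability tending to zero, and $\liminf(\log M)/E[\tau]\ge R$. The capacity $C_K$ is the supremum of achievable rates.

Each server has a reference output law $\Pi$. For the exponential server, $\Pi$ is the Poisson process of rate $\lambda=1/e$, and $C_\infty=1/e$ [1]. For the slotted server, put
$$\omega=pq^{q/p},\qquad\lambda=\frac{\omega}{1+\omega},\qquad\rho=\frac\lambda p<1.$$
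Then $\Pi$ is iid Bernoulli($\lambda$), and $C_\infty=\log(1+\omega)$ [3], [4].

## III. Converse Theorems

Consider a window of length $L$. An *input* $\xi$ consists of the initial content of the system, in $\{0,\dots,K\}$, and the arrivals in the window. We regard the initial packets as arriving at the start of the window. Let $P_\xi$ be the law of the output $Y$ in the window.

**Lemma 1.** For every input,
$$\log\frac{dP_\xi}{d\Pi}(Y)=LC_\infty+\Delta_L,$$
where, under $P_\xi$, $\Delta_L$ has mean zero and variance $O(L)$ uniformly in $\xi$.

*Proof.* For the exponential server, a feasible output with $n$ departures and total busy time $b$ has density $e^{-b}$. Its density under $\Pi$ is $e^{-n-L/e}$. So $\Delta_L=n-b$, the compensated departure count, which has mean zero and variance at most $L$.

For the slotted server, an idle slot contributes $-\log(1-\lambda)=\log(1+\omega)$. A busy slot contributes a bounded term with conditional mean
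$$p\log\frac p\lambda+q\log\frac q{1-\lambda}=\log(1+\omega).$$
Thus $\Delta_L$ is a martingale with bounded increments. ∎

Define
$$\delta(L)=\inf_P D(P\|\Pi),$$
where $P$ ranges over all mixtures of the laws $P_\xi$.

**Theorem 1.** For both servers and every window length $L$,
$$C_K\le C_\infty-\delta(L)/L.$$

*Proof.* By Lemma 1, a random input with output law $P$ satisfies
$$I(\xi;Y)=LC_\infty-D(P\|\Pi)\le LC_\infty-\delta(L).$$
Cut time into windows of length $L$, and reveal the $j$th window to the decoder whenever $\tau>(j-1)L$. This event is determined by the earlier outputs. Given those outputs, the message determines the input to the $j$th window, and service is memoryless. By the chain rule, the decoder's information about the message is at most
$$(E[\tau]/L+1)\,(LC_\infty-\delta(L)).$$
Fano's inequality completes the proof. ∎

It therefore suffices to separate $\Pi$ from all mixtures on a single window. Call an outcome *complete* if it has exactly $K$ departures and the system is empty at the end of the window. Drops have a simple effect on such outcomes.

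**Lemma 2.** Suppose an input has $m$ packets in total, the first arriving at time $a$ and the last at time $\ell$.

1. If $m<K$, no outcome is complete.
2. If $m=K$, no packet is dropped.
3. If $m>K$, the likelihood of each complete outcome is $\kappa$ times its likelihood when the input is a single batch of $K$ packets at time $\ell$. Here $\kappa=e^{-(\ell-a)}$ for the exponential server and $\kappa=q^{\ell-a}$ for the slotted server.

In slotted time, the batch is only a device for computing likelihoods.

*Proof.* The first two claims are immediate. For the third, a complete outcome admits exactly $K$ packets, so some packet is dropped. At that moment all $K$ admitted packets are present, and so none has left. The first arrival after the first departure would be admitted, so there is no such arrival. Hence nothing departs before $\ell$. This event has probability $\kappa$. On it, the system holds $K$ packets at time $\ell$ and receives no more. ∎

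## IV. Queue-Specific Outer Bounds

### A. The slotted server

Take the window of slots $0,\dots,2K$. For a word $y$ of length $2K$, let $g(y)$ be the probability that the first $2K$ outputs are $y$ and that slot $2K$ is idle. The decoder cannot see idleness, but $g$ is still a linear function of the output law:
$$g(y)=P_\xi(y)-P_\xi(y1)/p.\tag{2}$$
For $0\le i<K$ and $0\le j\le K$, define
$$y_{ij}=0^i\,1^j\,0\,1^{K-j}\,0^{K-1-i},\qquad
\Lambda_i=g(y_{i0})-\sum_{j=1}^Kqp^{j-1}g(y_{ij}).$$

**Lemma 3.** For every input and every $i$, $\Lambda_i\ge0$.

*Proof.* Each $y_{ij}$ has $K$ ones. By Lemma 2, we may assume that there are exactly $K$ packets, possibly arriving in batches, and no drops.

Extend $g$ to words containing a letter $I$, which denotes an idle slot. In any two adjacent positions, with the rest of the word fixed,
$$g(\cdots01\cdots)-g(\cdots10\cdots)=g(\cdots I1\cdots)-p\,g(\cdots1I\cdots).\tag{3}$$
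To check this, let $u$ be the content after the arrivals of the first slot, and let $x$ be the number of arrivals in the second. Every feasible pair leaves $u+x-1$ packets, so only the two-slot probabilities matter.

* If $u=0$, then $01$ coincides with $I1$, and the other two pairs are impossible.
* If $u=1$ and $x=0$, the identity reads $qp-p=-p^2$.
* Otherwise it reads $qp-pq=0$.

Put $g_j=g(y_{ij})$, and let $b_j$ be the same quantity with the zero between $1^j$ and $1^{K-j}$ replaced by $I$. Then (3) says $g_j-g_{j+1}=b_j-pb_{j+1}$. Also $b_K=g_K$, because all $K$ packets have left by that slot. Multiplying by $p^j$ and summing over $0\le j<K$ gives $\Lambda_i=b_0\ge0$. ∎

**Theorem 2.** For the slotted server and finite $K\ge1$, we have $C_K<C_\infty$ whenever
$$\omega>(p/q)^K-p^K.\tag{4}$$

*Proof.* We claim that every input satisfies
$$g(1^{K+1}0^{K-1})\le\sum_{i=0}^{K-1}pq^{-i-1}\Lambda_i.\tag{5}$$
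By Lemma 3, we may assume that the left side is positive. Then $m>K$ and a packet is present in slot 0. The last arrival slot satisfies $\ell\ge1$ because the system holds only $K$ packets. It satisfies $\ell\le K$ because a later arrival would prevent slot $2K$ from being idle.

Take $i=\ell-1$. Lemma 2 gives $g(y_{i0})=q^\ell p^K$. For $j\ge1$, the word $y_{ij}$ has a departure before slot $\ell$, so $g(y_{ij})=0$. This value of $i$ therefore contributes $p^{K+1}$ to the right side of (5). The other terms are nonnegative and the left side is at most $p^{K+1}$, which proves the claim.

By (2), inequality (5) is linear in the output law, so it holds for all mixtures. For the law $\Pi$, formula (2) gives $(1-\rho)\Pi(y)$. This has a common value $\gamma>0$ on the words $y_{ij}$ and the value $\omega\gamma$ on $1^{K+1}0^{K-1}$. Hence $\Lambda_i=p^K\gamma$, and (5) becomes $\omega\le p^K(q^{-K}-1)$.

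Under (4), $\Pi$ is therefore not a mixture. The mixtures form a compact polytope, so $\delta(2K+1)>0$, and Theorem 1 applies. ∎

### B. The exponential server

Fix an input on $[0,z]$. For $0<d_1<\dots<d_n<z$, let $g_z(d)$ be the density of the event that the departures in $[0,z]$ are exactly $d$ and the system is empty at time $z$.

We first build the analogue of $\Lambda_i$. Fix $0<s<t_1<\dots<t_K<z$. Let $s_1=s$, and let $s_2<s_3<\cdots$ be the points after $s$ of an auxiliary unit-rate Poisson process. Let $J$ be the least $j\le K$ with $s_{j+1}\ge t_j$, and put $J=K+1$ if there is none. When $J\le K$, the sequence
$$H=(s_1,\dots,s_J,t_{J+1},\dots,t_K)$$
is increasing. For a function $f$ of $K$ departure times, define
$$\Lambda_{s,t}f=f(t)-E[f(H);\,J\le K].$$

**Lemma 4.** For every input, $\Lambda_{s,t}g_z\ge0$. If $m>K$ and $s<\ell<t_1$, then $\Lambda_{s,t}g_z\ge e^{-t_K}$.

*Proof.* If $m<K$, all terms vanish. Suppose $m=K$, with arrival times $a_1\le\dots\le a_K$, and put $a_{K+1}=z$. We show that
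$$\Lambda_{s,t}g_z=\mathbf 1\{s<a_1\}\,g_z(t).\tag{6}$$
The idle time of a feasible outcome $d$ is $a_1+\sum_j(a_{j+1}-d_j)^+$. Hence
$$g_z(d)=e^{a_1-z}\prod_{j=1}^K\phi_j(d_j),\qquad
\phi_j(x)=\mathbf 1\{x\ge a_j\}\,e^{(a_{j+1}-x)^+}.$$
On $\{J\ge j\}$ we have $s_j<t_j$, and so
$$\mathbf 1\{s_j\ge a_j\}\,\phi_j(t_j)=\phi_j(s_j)\Pr\big[s_{j+1}\ge\min(t_j,a_{j+1})\,\big|\,s_1,\dots,s_j\big].\tag{7}$$
Define
$$G_j=\mathbf 1\{J\ge j,\ s_j\ge a_j\}\;g_z(s_1,\dots,s_{j-1},t_j,\dots,t_K).$$
The event in (7) is the disjoint union of $\{s_{j+1}\ge t_j\}$ and $\{a_{j+1}\le s_{j+1}<t_j\}$. Therefore
$$E[G_j]=E[g_z(H);\,J=j]+E[G_{j+1}].$$
Moreover $G_{K+1}=0$, because $J=K+1$ forces $s_{K+1}<t_K<z$. Summing over $j$ gives $E[g_z(H);J\le K]=\mathbf 1\{s\ge a_1\}g_z(t)$, which is (6).

If $m>K$, Lemma 2 gives (6) with $\ell$ in place of $a_1$. It also gives $g_z(t)=e^{-(t_K-a)}\ge e^{-t_K}$ when $t_1>\ell$. ∎

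Relative entropy does not control densities at single points, so we average this test. Choose $h,w,T>0$ with $w\le K/2$ and $h+T\le K/2$. Put
$$z_0=2h+w+T,\qquad L=z_0+1,\qquad v=T^K/K!.$$
For an input on $[0,L]$ and a pattern $d$ in $(0,z_0)$, let $g(d)=\int_{z_0}^Lg_z(d)\,dz$. Define
$$B=\{0<d_1<\dots<d_K<z_0:\ d_K-d_1<h+T\},$$
$$B'=\{h<d_1<\dots<d_{K+1}<h+w\},$$
$$\mathcal Lf=\int_0^{h+w}ds\int_{s+h<t_1<\dots<t_K<s+h+T}\Lambda_{s,t}f\;dt.$$

**Lemma 5.** For every input,
$$\mathcal Lg\ \ge\ \frac{hv\,e^{-2h-T}}{2|B'|}\int_{B'}g.\tag{8}$$
Furthermore, for the constant function 1 and for any integrable $f$,
$$\mathcal L1\le2(h+w)\,v\,e^{-h-T}\frac{(h+T)^K}{K!},\qquad
|\mathcal Lf|\le(T+K)\int_B|f|.\tag{9}$$

*Proof.* It suffices to prove (8) for each $g_z$. By Lemma 4, we may assume $\int_{B'}g_z>0$. Then the input on $[0,z]$ has $m>K$. An outcome in $B'$ needs an arrival after its first departure, and emptiness at $z$ forbids one after its last. So $\ell\in(h,h+w)$. Keeping only $s\in(\ell-h,\ell)$ and using Lemma 4, we get
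$$\mathcal Lg_z\ge hv\,e^{-z_0}.$$
The departures can be realized as a subset of a unit-rate Poisson process. Hence, by (1),
$$\int_{B'}g_z\le\Pr[N(w)\ge K+1]\le2e^{-w}|B'|.$$
These two bounds give (8).

Next, $\Lambda_{s,t}1=\Pr[J=K+1]\le\Pr[N(h+T)\ge K]$. Together with (1), this gives the first part of (9).

For the second part, note that $t$ and $H$ always lie in $B$. For a given $t$, the allowed values of $s$ have measure at most $T$. So the term $f(t)$ contributes at most $T\int_B|f|$. On $\{J=j\}$, the variables $s_2,\dots,s_j$ have density at most
$$e^{-(s_j-s)}e^{-(t_j-s_j)}=e^{-(t_j-s)}.$$
The variables $t_1,\dots,t_j$ do not appear in $H$. Integrating them out leaves a weight of at most
$$\int_s^\infty e^{-(t_j-s)}\frac{(t_j-s)^{j-1}}{(j-1)!}\,dt_j=1.$$
Each of the $K$ values of $j$ thus contributes at most $\int_B|f|$. ∎

Now let the input be random, with output law $P$ on $[0,L]$, and let $\bar g$ be the average of $g$. For a set $A$ of $n$-point patterns in $(0,z_0)$, write $\Pi(A)=\lambda^ne^{-\lambda z_0}|A|$. This is the probability under $\Pi$ that the output up to $z_0$ lies in $A$. Put
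$$\zeta=(1-\lambda)\frac{1-e^{-\lambda}}{\lambda}>\frac12,\qquad\gamma=\zeta e^{-\lambda z_0}.$$

**Lemma 6.** If $0<\eta\le1$ and $D(P\|\Pi)\le\eta^2\,\Pi(A)$, then
$$\int_A|\bar g-\gamma\lambda^n|\le6\eta\,\gamma\lambda^n|A|.$$

*Proof.* Let $\sigma$ be the first departure after $z_0$, and put
$$X=\min(\sigma,L)-z_0-\mathbf 1\{\sigma\le L\}\in[-1,1].$$
Departures occur at rate 1 while the server is busy. So, given the input and the output up to $z_0$, the mean of $X$ is the expected idle time in $(z_0,\min(\sigma,L))$. Thus $\bar g$ is the density of the measure $A\mapsto E_P[X;A]$. Under $\Pi$, the variable $X$ is independent of the past and has mean $\zeta$, so the corresponding density is $\gamma\lambda^n$.

Let $r=dP/d\Pi$ and $D=D(P\|\Pi)$. We use $|r-1|\le2|\sqrt r-1|+(\sqrt r-1)^2$, the Cauchy–Schwarz inequality, and the standard bound $E_\Pi(\sqrt r-1)^2\le D$. These give
$$\int_A|\bar g-\gamma\lambda^n|\le E_\Pi[\,|r-1|;A]\le2\sqrt{\Pi(A)D}+D\le3\eta\,\Pi(A).$$
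Finally, $\Pi(A)=\gamma\lambda^n|A|/\zeta$. ∎

**Theorem 3.** There is an absolute constant $c>0$ such that, for the exponential server and every finite $K\ge1$,
$$C_K\le\mu\left(\frac1e-c\,e^{-2K}\right).$$

*Proof.* Suppose the parameters also satisfy
$$16(h+w)\,e^h\,\frac{(h+T)^K}{K!}\le\lambda h,\tag{10}$$
and put
$$\eta=\frac{\lambda h\,e^{-2h-T}\,v}{50\,(T+K)\,|B|}.$$
Since $|B|\ge v$, we have $\eta\le1$. We claim that
$$\delta(L)\ge\min\{\Pi(B')/144,\ \eta^2\,\Pi(B)\}.\tag{11}$$

Suppose some mixture $P$ has smaller divergence. Lemma 6 on $B'$, with $1/12$ in place of $\eta$, gives $\int_{B'}\bar g\ge\frac12\gamma\lambda^{K+1}|B'|$. Insert this in (8). Then bound $\mathcal L\bar g=\gamma\lambda^K\mathcal L1+\mathcal L(\bar g-\gamma\lambda^K)$ from above by (9) and Lemma 6 on $B$. After division by $\gamma\lambda^Kv$, we obtain
$$\frac{\lambda h}4e^{-2h-T}\le2(h+w)e^{-h-T}\frac{(h+T)^K}{K!}+6\eta(T+K)\frac{|B|}v.$$
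By (10) and the choice of $\eta$, the right side is at most $\left(\frac18+\frac6{50}\right)\lambda he^{-2h-T}$. This is a contradiction, so (11) holds.

For any fixed $K$, all conditions on the parameters hold when $h=w=T$ is small enough. Theorem 1 then gives $C_K<1/e$ for every finite $K$.

For large $K$, take $h=1$, $w=K/6$ and $T=K/3$, so that $z_0=2+K/2$. Condition (10) holds because $(1+K/3)^K/K!\le e^3(e/3)^K$. Also
$$v\le|B|\le z_0\frac{(1+T)^{K-1}}{(K-1)!}\le3e^3z_0v.$$
By Stirling's formula, up to factors polynomial in $K$,
$$\eta\approx e^{-K/3},\qquad\Pi(B)\approx3^{-K}e^{-K/(2e)},\qquad\Pi(B')\approx6^{-K}e^{-K/(2e)}.$$
The two terms of (11) therefore decay with exponents
$$\log6+\frac1{2e}<1.98\qquad\text{and}\qquad\log3+\frac23+\frac1{2e}<1.95.$$
Hence $\delta(L)/L\ge e^{-2K}$ for all large $K$. Apply Theorem 1, and choose $c\le1$ small enough to cover the finitely many remaining $K$. ∎

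With instantaneous departure feedback, a transmitter can hold the waiting packets itself and so emulate an infinite buffer. Theorem 3 thus shows that feedback increases the capacity of every finite-buffer exponential queue, although it is useless with an infinite buffer [1].

## V. Achievability

We use the information density bound of Verdú and Han [12]. It states that $R$ is achievable if, for some random input, the normalized information density falls below $R-\epsilon'$ with vanishing probability for every $\epsilon'>0$. By Lemma 1, our information density is $LC_\infty+\Delta_L-\log(dP/d\Pi)$, and $\Delta_L/L\to0$ in probability. This gives the following lemma.

**Lemma 7.** Let $P$ be the output law of a random arrival process fed to the empty queue. If, $P$-almost surely,
$$\limsup_{L\to\infty}\frac1L\log\frac{dP}{d\Pi}\Big|_{[0,L]}\le\epsilon$$
along integer $L$, then $C_K\ge C_\infty-\epsilon$.

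The resulting codes have a fixed deadline $L$, but the two constructions below also work under the convention of [2]. In both, the number of departures divided by $L$ converges in mean to some $\lambda'>0$. By Markov's inequality, the codebooks can be chosen to retain this property. Extend each codeword by one packet per unit time after $L$, and stop at departure number $\lceil(\lambda'+\epsilon')L\rceil$. This happens after $L$ with probability tending to one, at an expected time of at most $(1+O(\epsilon')+o(1))L$. Removing a vanishing fraction of the codewords makes the maximal error probability vanish as well.

### A. Achievability for the exponential server

**Theorem 4.** For the exponential server and every $K\ge1$,
$$C_K\ge\mu\left(\frac1e-1.25\cdot3.55^{-K}\right).$$

*Proof.* Use Poisson arrivals of rate $\lambda=1/e$. First let the content $Q_t$ be stationary, and let $P$ be the law of the departures. The chain $Q_t$ is a birth–death chain and hence reversible [13]. Time reversal turns departures into admitted arrivals and preserves $\Pi$. So $D(P\|\Pi)$ equals the divergence of the admission process from $\Pi$.

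Let $\beta_t$ be the conditional probability that $Q_t=K$, given the admissions in $[0,t]$. With respect to its own past, the admission process has intensity $\lambda(1-\beta_{t-})$. The likelihood formula for point processes [14] gives, on $[0,L]$,
$$D(P\|\Pi)=\lambda E\int_0^L\big[(1-\beta_t)\log(1-\beta_t)+\beta_t\big]dt\le\lambda E\int_0^L\beta_t^2\,dt.$$
The Appendix shows that
$$\limsup_{L\to\infty}\frac\lambda LE\int_0^L\beta_t^2\,dt\le1.25\cdot3.55^{-K}.\tag{12}$$

The unit-length segments of the departure process are stationary and ergodic under $P$, and iid under $\Pi$. In this setting, Barron's theorem [15] states that $L^{-1}\log(dP/d\Pi)$ converges almost surely to $\lim L^{-1}D(P\|\Pi)$. The output law from an empty start is at most $P/\Pr[Q_0=0]$ as a measure, so it satisfies the same almost sure upper bound. Lemma 7 completes the proof. ∎

For example, $K=5$ already loses less than 1% of $\mu/e$.

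### B. Achievability for the slotted bufferless queue

The condition $p+p^p\ge1$ is equivalent to $q^{1/p}\le p$. Since $q^{1/p}$ decreases in $p$, it holds exactly when $p\ge p^*$, where $p^*\approx0.3037$ lies in $(0.3,1/3)$.

**Theorem 5.** For the slotted server,
$$C_1=C_\infty=\log(1+pq^{q/p})$$
if $p+p^p\ge1$. Otherwise $C_1<C_\infty$.

*Proof.* For $K=1$, condition (4) reads $\omega>p^2/q$, that is, $q^{1/p}>p$. Theorem 2 thus gives the second statement.

Now assume $q^{1/p}\le p$. We construct an input whose output law is exactly $\Pi$. Define
$$r_0=1-\lambda,\qquad r_{k+1}=1-\rho-qr_k,\qquad f_k=\rho^kr_k.$$
With $\bar r=(1-\rho)/(1+q)<r_0$, we have $r_k=\bar r+(-q)^k(r_0-\bar r)$. The smallest term is therefore
$$r_1=\frac{p-q^{1/p}}{1+\omega}\ge0.$$
The recursion shows that $F=\sum_kf_k$ satisfies $F=1-\lambda+\rho-\rho qF$. Since $\rho-\lambda=\rho q$, we get $F=1$. So $(f_k)$ is a probability distribution.

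Let $\alpha$ be the law of a binary sequence made of iid blocks, each equal to $1^k0$ with probability $f_k$. Let $\nu$ be the same law, except that the first block is $1^k0$ with probability $(1-\rho)\rho^k$. For a symbol $x$, write $[x]\nu$ for the law obtained by prefixing $x$. Write $\nu^+$ for the law obtained from $\nu$ by overwriting the first symbol with 1. Then
$$\nu=\rho\,[1]\nu+(1-\rho)\,[0]\alpha,\qquad\nu^+=\rho\,[1]\nu+(1-\rho)\,[1]\alpha.$$
We claim that
$$(1-\rho)\,\alpha+\rho q\,\nu^+=(1-\lambda)\,\nu.\tag{13}$$
Under all three laws, the sequence after the first block is independent of that block and has law $\alpha$. So it suffices to compare the weights of a first block $1^k0$. For $k=0$, both sides give $(1-\rho)(1-\lambda)$. For $k\ge1$, the left side gives
$$(1-\rho)\rho^k\,(r_k+q\rho+qr_{k-1})=(1-\rho)\rho^k(1-\lambda),$$
which proves (13).

Draw the arrival sequence from $\nu$. At the start of a slot, define the *effective input* to be the remaining arrival sequence, with its first symbol overwritten by 1 if a packet is still in service. Since there is no buffer, the queue behaves as an empty queue fed by the effective input.

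Suppose that, given the past outputs, the effective input has law $\nu$. This is true initially. There are three cases for the current slot.

* With probability $\rho p=\lambda$, a packet departs. The next effective input has law $\nu$.
* With probability $1-\rho$, the slot is idle. The next effective input has law $\alpha$.
* With probability $\rho q$, a packet stays in service. The next effective input has law $\nu^+$.

The last two cases both produce output 0, and by (13) their conditional mixture is $\nu$. By induction, the outputs are iid Bernoulli($\lambda$). Lemma 7 gives $C_1\ge C_\infty$, and Theorem 1 gives the reverse inequality. ∎

**Corollary 1.** For the slotted server with $p^*\le p\le1/3$,
$$C_K<C_1=C_\infty\qquad\text{for all }2\le K<\infty.$$
For $p^*\le p<1/2$, the same holds for all sufficiently large finite $K$.

*Proof.* By Theorems 2 and 5, it suffices to verify (4). If $p<1/2$, its right side tends to zero as $K\to\infty$. If $0.3\le p\le1/3$, then
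$$\frac\omega p=\frac{q^{1/p}}q\ge\frac{8/27}{0.7}>\frac5{12}.$$
For $K=2$, the right side of (4) divided by $p$ equals $p(q^{-2}-1)\le5/12$. For $K\ge3$, it is at most $p^2/q^3\le3/8$. ∎

For example, let the mean service time be three slots. The capacity is exactly $\log(31/27)$ nats per slot with no buffer or with an infinite buffer, and it is strictly smaller for every buffer size in between.

## VI. Conclusion

This paper examined when a queue that drops packets can reach the infinite-buffer timing capacity. With exponential service it never can, and the loss is $\mu e^{-\Theta(K)}$. With slotted geometric service, the bufferless queue does so exactly when $p+p^p\ge1$, and adding a finite buffer can lower the capacity.

Three questions remain open. The first is the exact exponent of the continuous-time loss, which our bounds place between $1.26$ and $2$. The second is whether a slotted queue with $2\le K<\infty$ attains $C_\infty$ for some $p$ at which (4) fails. The third is whether $C_K$ is monotone in $K$ for the exponential server.

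## Appendix

We prove (12). Let $\pi_t$ be the conditional law of $Q_t$ given the admissions in $[0,t]$, so that $\beta_t=\pi_t(K)$. We use the standard filter for point-process observations [14]. Between admissions, with $\pi(K+1)=0$,
$$\dot\pi(k)=\pi(k+1)-\mathbf 1\{k>0\}\,\pi(k)+\lambda\pi(k)\big(\mathbf 1\{k=K\}-\beta\big).$$
Admissions occur at rate $\lambda(1-\beta)$. At an admission, $\pi$ is conditioned on $\{k<K\}$ and shifted up by one.

Let $\theta=(\sqrt{1+8e}-1)/2=1.8846\ldots$. Then $\lambda\theta(\theta+1)=2$, and so
$$\lambda(\theta^2-1)=2(1-1/\theta).\tag{14}$$
Put $Z=\sum_k\pi(k)\theta^k\in[1,\theta^K]$ and $V=\beta\theta^K\le Z$. Between admissions,
$$\dot Z=-(1-1/\theta)(Z-\pi(0))+\lambda(V-\beta Z).$$
At an admission, $Z$ jumps to $\theta(Z-V)/(1-\beta)$. Conditioning on $\{k<K\}$ cannot increase the mean of $\theta^k$, so $(Z-V)/(1-\beta)\le Z$. The drift of $Z^2$ is therefore at most
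$$2Z\dot Z+\lambda\theta^2Z(Z-V)-\lambda(1-\beta)Z^2.$$
By (14), this expression equals
$$2(1-1/\theta)\,\pi(0)Z-\lambda(\theta^2-2)ZV-\lambda\beta Z^2,$$
which is at most $2(1-1/\theta)Z-\lambda(\theta^2-2)V^2$ because $\theta^2>2$.

The stationary law of $Q_t$ is a geometric law of ratio $\lambda$ conditioned on $\{0,\dots,K\}$. Hence $E[Z_t]=E[\theta^{Q_t}]\le(1-\lambda)/(1-\lambda\theta)$. Integrating the drift bound over $[0,L]$ gives
$$\lambda(\theta^2-2)\,\theta^{2K}E\int_0^L\beta_t^2\,dt\le\theta^{2K}+\frac{2(1-1/\theta)(1-\lambda)}{1-\lambda\theta}\,L.$$
Since $\theta^2>3.55$ and
$$\frac{2(1-1/\theta)(1-\lambda)}{(\theta^2-2)(1-\lambda\theta)}=1.246\ldots<1.25,$$
inequality (12) follows. ∎
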